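# The order of convergence of GCRO for tightly clustered eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Sturler's nested method GCRO keeps its inner GMRES iteration orthogonal to the outer vectors, and it is generally expected to need fewer matrix–vector products than GMRESR. We ask what this orthogonalization does to a very well preconditioned matrix $A_0+\varepsilon E$, where $A_0$ is nonsingular with a minimal polynomial of degree $d\ge2$. For untruncated GCRO($m$) with $m\ge2$, in exact arithmetic and for any fixed number of cycles, we determine the exact order of every residual as $\varepsilon\to0$ in two situations. In the first, $A_0$ satisfies an explicit nonnormality condition, and $E$ and the right-hand side are generic. In the second, the matrix is symmetric positive definite with two sufficiently populated clusters, and the right-hand side is generic. Both require a dimension that grows with the number of cycles. In both, after a transient, GCRO($m$) gains one power of $\varepsilon$ every $d$ cycles, however large $m$ is. Restarted GMRES($m$) and GMRESR($m$) gain at least $\lfloor m/d\rfloor$ powers in every cycle. If $A_0$ has a positive definite symmetric part, we also show that one power per $d$ cycles is the worst rate possible.

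*Keywords:* Iterative solvers; Nested Krylov methods; GCRO; GMRESR; Deflation; Clustered eigenvalues

*AMS classification:* 65F10

## 1. Introduction

In a nested Krylov method for a real system $Ax=b$, an inner iteration produces one search vector at a time, and an outer iteration minimizes the residual over all search vectors produced so far. In GMRESR($m$) [16] the inner iteration consists of $m$ steps of GMRES with the matrix $A$. De Sturler [3] proposed to use a projected matrix instead. The resulting method, GCRO($m$), underlies GCROT [4] and many subspace recycling methods [15].

We need only the residuals of GCRO. Let $r_0=b$, let $P_k$ be the orthogonal projector onto

$$\mathcal C_k=\operatorname{span}\{r_0-r_1,\dots,r_{k-1}-r_k\},$$

and let $T_k$ be the restriction of $(I-P_k)A$ to $\mathcal C_k^\perp$. A *cycle* of length $m$ computes

$$r_{k+1}=p(T_k)r_k,\qquad p(0)=1,\quad \deg p\le m,\tag{1}$$

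where $p$ minimizes $\|r_{k+1}\|$; see [3, Theorem 2.2 and (32)]. Equivalently, $r_{k+1}$ is the component of $r_k$ orthogonal to $T_kr_k,\dots,T_k^mr_k$.

In the experiments of [3], GCRO($m$) needs fewer matrix–vector products than GMRESR($m$) and often follows full GMRES closely. This suggests that $T_k$ is a better operator than $A$. We ask whether that is still true when $A$ is already very good. Let

$$A=A_0+\varepsilon E,\qquad \varphi(A_0)=0,\tag{2}$$

where $\varphi$ is real and monic of degree $d\ge2$, and $\varphi(0)\ne0$. Inexact versions of ideal block preconditioners [14] lead to such matrices. Since $\varphi(A)=O(\varepsilon)$, GMRES gains a factor $O(\varepsilon)$ in every $d$ steps; cf. [2]. A cycle of GMRESR reduces the residual at least as much as its inner iteration does. So for $m\ge d$, both GMRESR($m$) and restarted GMRES($m$) satisfy

$$\|r_k\|=O(\varepsilon^{k\lfloor m/d\rfloor}).\tag{3}$$

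This argument fails for GCRO. If $d=2$ and the unit vector $c$ spans $\mathcal C_1$, then

$$\varphi(T_1)v=(I-cc^T)\varphi(A)v-(c^TAv)\,(I-cc^T)Ac,$$

and the last term need not be small. The projection has pulled an eigenvalue out of the clusters. It is classical that a constraint can do this [9]. But GCRO chooses its own constraints, and they also remove eigenvalues. The question is whether the new eigenvalues are present in the later residuals, and whether they accumulate.

We show that they accumulate until they occupy nearly the whole inner iteration. For example, let $2\le m<2d$, let $A_0$ be sufficiently nonnormal, and let $E$ and $b$ be generic. Then for $k\ge1$ the norm $\|r_k\|$ has the exact order

$$\varepsilon^{\lfloor (k+m-1)/d\rfloor}.\tag{4}$$

Thus every cycle after the first is worth a single step of full GMRES. A larger $m$ only lengthens the transient. All our results concern exact arithmetic, no truncation, and the limit $\varepsilon\to0$ for a fixed but arbitrary number of cycles.

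Earlier analyses of deflation and augmentation concentrate on nearly invariant subspaces [5], effective condition numbers [12], and breakdown [3, 8]. Our effect is not a breakdown. It also occurs for positive definite matrices, where the projection cannot increase the condition number. Embree [6] showed by examples that longer cycles can harm restarted GMRES. Güttel and Nyman [11] give sharp bounds for flexible GMRES in terms of a prescribed inner tolerance, whereas here the accuracy that the inner iteration can reach is the unknown. We know of no earlier determination of the orders studied here.

In Section 2 we treat nonnormal matrices, for every $d\ge2$ and for variable cycle lengths. In Section 3 we treat symmetric positive definite matrices with two clusters, which need a different proof. In Section 4 we compare the methods and prove a matching upper bound for matrices with a positive definite symmetric part.

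## 2. Nonnormal matrices

We write $\mathcal K^j(T,v)=\operatorname{span}\{v,\dots,T^{j-1}v\}$ and $f[x,z]=(f(x)-f(z))/(x-z)$. Inner products are extended bilinearly to complex vectors.

**Definition 2.1.** A cycle (1) is *proper* if $T_kr_k,\dots,T_k^mr_k$ are independent and $r_{k+1}\notin\{0,r_k\}$. GCRO *has the orders* $\nu_1,\dots,\nu_K$ if its first $K$ cycles are proper for all small $\varepsilon>0$, and each $\varepsilon^{-\nu_k}\|r_k\|$ has a finite positive limit as $\varepsilon\to0$.

The matrix $A_0$ satisfies *condition* $(\mathrm N_L)$ if there are vectors $y_0,\dots,y_{L-1}$ such that the $d^2L$ vectors

$$(A_0^T)^jA_0^iy_l,\qquad 0\le i,j<d,\quad 0\le l<L,$$

are independent.

In the following theorem, $g_k$ is the number of inner steps needed to gain the first power of $\varepsilon$ in cycle $k+1$.

**Theorem 2.2.** *Let the cycle lengths be $m_1,\dots,m_K\ge2$, and let $A_0$ in (2) satisfy $(\mathrm N_L)$ with $L=2+\sum m_k$. Put $g_0=d$, $\nu_0=0$ and*

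$$(g_{k+1},\nu_{k+1})=\begin{cases}(g_k-1,\ \nu_k)&\text{if } m_{k+1}<g_k,\\[2pt] \left(g_k+d-1,\ \nu_k+1+\left\lfloor \dfrac{m_{k+1}-g_k}{d}\right\rfloor\right)&\text{if } m_{k+1}\ge g_k.\end{cases}\tag{5}$$

*Then for all $(E,b)$ outside a proper algebraic set, GCRO has the orders $\nu_1,\dots,\nu_K$.*

The proof occupies Sections 2.1–2.5. We call $\nu_{k+1}-\nu_k$ the *gain* of a cycle. A cycle is *slow* if its gain is zero and *fast* otherwise.

**Corollary 2.3.** *In Theorem 2.2 let all $m_k=m$, and put $J=\lfloor (m-1)/(d-1)\rfloor$. Then for $J\le k\le K$,*

$$\nu_k=\left\lfloor\frac{k+m-1}{d}\right\rfloor+\sum_{j=1}^{J}\left\lfloor\frac{m-1-j(d-1)}{d}\right\rfloor .\tag{6}$$

**Proof.** The first $J$ cycles are fast, with $g_{j-1}=j(d-1)+1$. From then on $m\le g_k\le m+d-1$, and every fast cycle has gain 1. If $f$ of the first $k$ cycles are fast, then $g_k=d(f+1)-k$. Hence $f=\lfloor(k+m-1)/d\rfloor$. The sum in (6) is the total excess of the first $J$ gains over 1. □

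For $m<2d$ the sum vanishes, $J\le2$ and $\nu_1=\lfloor m/d\rfloor$, which gives (4). The next lemma shows that $(\mathrm N_L)$ is a mild condition. Its first case is the form produced by ideal block triangular preconditioning.

**Lemma 2.4.** *Condition $(\mathrm N_L)$ holds in the following cases.*

(1) *$A_0=\begin{pmatrix}\alpha I&A_{12}\\0&\beta I\end{pmatrix}$, $\varphi=(x-\alpha)(x-\beta)$ and $\operatorname{rank}A_{12}\ge2L$. Here $\alpha=\beta$ is allowed.*

(2) *$A_0=SBS^{-1}$ for almost every $S$, if $\varphi(B)=0$ and the rational canonical form of $B$ contains at least $dL$ companion blocks of $\varphi$.*

**Proof.** (1) By the singular value decomposition of $A_{12}$, the matrix $N=A_0-\alpha I$ has $2L$ orthogonal summands $\left(\begin{smallmatrix}0&\sigma\\0&\beta-\alpha\end{smallmatrix}\right)$ with $\sigma\neq0$. In each of $L$ pairs of summands take $y=e_1\oplus e_2$. In a relation among $y,N^Ty,Ny,N^TNy$, the first summand forces the first two coefficients to vanish. The second then forces the other two to vanish.

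(2) Independence is the nonvanishing of a rational function of $S$ and the $y_l$. So it suffices to find one inner product in which $B$ satisfies the condition. On a sum of $d$ companion blocks, let $y$ generate the first block. Choose $d$ functionals whose common kernel is complementary to this block and contains no nonzero invariant subspace. Both properties are generic; the second holds for the last coordinates of the $d$ blocks.

Declare this kernel orthogonal to the first block. A vector orthogonal to all $(B^T)^jB^iy$ generates an invariant subspace of the kernel, so it is zero. These $d^2$ vectors are therefore a basis. Now take $L$ such sums, orthogonal to each other and to the remaining blocks. □

### 2.1. Reduction to a model

It suffices to find the orders on an open set of data.

**Lemma 2.5.** *Let the matrix, the right-hand side and the inner product depend polynomially on $\varepsilon$ and a parameter vector $\theta$. Suppose that GCRO has the orders $\nu_1,\dots,\nu_K$ for all $\theta$ in a nonempty open set. Then there is a polynomial $Q\ne0$ such that it has these orders whenever $\theta=\theta(\varepsilon)\to\theta_0$, $Q(\theta_0)\neq0$, and the inner product is positive definite.*

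**Proof.** By induction, the Gram determinants of $T_kr_k,\dots,T_k^{m_{k+1}}r_k$ and the numbers $\|r_k-r_{k+1}\|^2$ and $\|r_{k+1}\|^2$ are nonzero rational functions of $(\varepsilon,\theta)$. Each formula is valid wherever the preceding quantities are nonzero. Write each function as $\varepsilon^jf/h$ with $f(0,\cdot)h(0,\cdot)\not\equiv0$, and let $Q$ be the product of all these polynomials in $\theta$. The open set contains a point with $Q\ne0$, and this identifies $j=2\nu_k$ for $\|r_k\|^2$. □

Let $V$ have the basis $e_{l,i}$, $0\le l<L$, $0\le i<d$. The vectors with a given $l$ span *block* $l$. Let $B$ act on each block as multiplication by $x$ on $\mathbb R[x]/(\varphi)$, with $e_{l,i}$ corresponding to $x^i$. Define $X$ to agree with $B$ on the basis, except that

$$Xe_{l,d-1}=Be_{l,d-1}+\varepsilon e_{l+1,0}\qquad(l<L-1).$$

The map $e_{l,i}\mapsto A^i(\varphi(A)/\varepsilon)^lb$ intertwines $X$ and $A$, except on the last basis vector, which $K$ cycles do not reach. Let $\Gamma(\varepsilon)$ be the Gram matrix of the images. It is a polynomial in $(\varepsilon,E,b)$. When it is nonsingular, GCRO for $(A,b)$ is the image of GCRO for $(X,e_{0,0})$ in the inner product $\Gamma(\varepsilon)$.

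The matrices $\Gamma(0)$ fill an open set. To see this, take $y_l$ as in $(\mathrm N_L)$ and $y_L=0$. Put $b=y_0$, $EA_0^{d-1}y_l=y_{l+1}$, and $EA_0^iy_l=0$ for $i<d-1$. Then $\Gamma(0)$ is the Gram matrix of the vectors $A_0^iy_l$. Its derivative with respect to the $y_l$ is onto the symmetric matrices. Indeed, a symmetric array $(s_{lj,l'i})$ that annihilates the range of the derivative satisfies

$$\sum_{j,l',i}s_{lj,l'i}(A_0^T)^jA_0^iy_{l'}=0\qquad\text{for each }l,$$

and hence is zero.

By Lemma 2.5, it remains to find a nonempty open set of inner products $\Gamma$, independent of $\varepsilon$, for which the model has the orders (5). Varying the geometry of a fixed Krylov basis is also the idea behind the constructions in [10]. Here we must do it one cycle at a time.

### 2.2. One cycle of the model

Let $\Omega$ be an open set of inner products. We consider vectors that are analytic in $(\varepsilon,\Gamma)$ near $\{0\}\times\Omega$. A bar denotes the value at $\varepsilon=0$.

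Let $D_\nu$ multiply block $l$ by $\varepsilon^{\max(l-\nu,0)}$, and let $\mathcal Z_\nu$ be the sum of the blocks $l>\nu$. We say that $v$ has *height* $\nu$ if $D_\nu^{-1}v$ is analytic, and we write $\hat v$ for the value of $D_\nu^{-1}v$ at $\varepsilon=0$. Then $\bar v$ is $\hat v$ with its component in $\mathcal Z_\nu$ deleted. Identify $e_{\nu+l,i}$ with $x^i\varphi^l$. The part of $\hat v$ in the blocks $\ge\nu$ becomes an element of $\mathbb R[x]/(\varphi^{L-\nu})$, which we call the *symbol* of $v$. The definitions give three rules.

- $X$ preserves height $\nu$ and multiplies the symbol by $x$.
- A vector of height $\nu$ also has every greater height, with symbol 0.
- If $v$ has height $\nu$ and $\bar v\equiv0$, then $v/\varepsilon$ has height $\nu+1$, and its symbol is that of $v$ divided by $\varphi$.

**Definition 2.6.** Put $\nu=\nu_k$ and $g=g_k$. The set $\Omega$ is *good for $k$* if (G1)–(G3) hold on it.

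(G1) The first $k$ cycles are proper for small $\varepsilon$. For $j\le k$ the vector $w_j=\varepsilon^{-\nu_j}r_j$ has height $\nu_j$, and $\bar w_0,\dots,\bar w_k$ are independent.

The vectors $c_j=\varepsilon^{-\nu_{j-1}}(r_{j-1}-r_j)$, $1\le j\le k$, are then orthogonal, have height $\nu$, and have nonzero limits. Hence $T=(I-P_k)X$ is analytic and preserves all heights $\ge\nu$. At heights $>\nu$ it multiplies symbols by $x$. At height $\nu$ it induces an operator $\hat T$, which equals $\bar T$ modulo $\mathcal Z_\nu$ and acts on $\mathcal Z_\nu$ as multiplication by $x$.

Write $w=w_k$, $\mathcal C=\operatorname{span}\{\bar c_j\}$ and $\mathcal R=\operatorname{span}\{\bar w_j\}=\mathcal C\oplus\operatorname{span}\{\bar w\}$. Let $\mathcal M$ be the smallest $B$-invariant subspace containing $\mathcal R$, and let $\mathcal S=\mathcal M\ominus\mathcal C$. Then $\mathcal S\oplus\mathcal Z_\nu$ is invariant under $\hat T$.

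(G2) $\dim\mathcal S=g$. On $\mathcal S\oplus\mathcal Z_\nu$ the operator $\hat T$ is nonsingular, and $\hat w$ is a cyclic vector.

(G3) $\langle\bar w,\bar T\bar w\rangle\ne0$. The compression of $B$ to $\mathcal G=\mathcal M\ominus\mathcal R$ has no eigenvalue in the set $\Sigma$ of zeros of $x\varphi(x)$.

For $k=0$, (G1) and (G2) always hold. Condition (G3) says that $\langle\bar w,B\bar w\rangle\neq0$ and $\langle\bar w,\varphi[B,z]\bar w\rangle\ne0$ for $z\in\Sigma$, which is true for generic $\Gamma$.

From now on let $\Omega$ be nonempty and good for $k$. Put $m=m_{k+1}$ and $\delta=\nu_{k+1}-\nu_k$. Thus $\delta$ is the number of integers $l\ge0$ with $g+ld\le m$.

**Lemma 2.7.** *There are analytic vectors $y_0,\dots,y_m$ with independent limits such that $y_0,\dots,y_j$ span $\mathcal K^{j+1}(T,w)$ for $\varepsilon\ne0$. Put*

$$\mathcal Y=\operatorname{span}\{\bar y_0,\dots,\bar y_m\},\qquad \mathcal Y'=\bar T\operatorname{span}\{\bar y_0,\dots,\bar y_{m-1}\}.$$

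*Then* (G1) *holds for $k+1$, and $\bar w_{k+1}$ spans $\mathcal Y\ominus\mathcal Y'$.*

**Proof.** Let $\chi$ be the characteristic polynomial of $\bar T$ on $\mathcal S$. Put $y_0=w$ and $y_{j+1}=Ty_j$, with the exceptions

$$y_g=\varepsilon^{-1}\chi(T)w,\qquad y_{g+ld}=\varepsilon^{-1}\Big(\varphi(T)y_{g+(l-1)d}-\sum_{j<g}a_{lj}y_j\Big)\quad(l\ge1).$$

The coefficients $a_{lj}$ are chosen so that the bracket vanishes at $\varepsilon=0$. This is possible because $\bar T$ equals $B$ modulo $\mathcal M$, so that $\varphi(\bar T)$ maps $\mathcal C^\perp$ into $\mathcal S$.

By (G2), $\chi(\hat T)\hat w$ generates $\mathcal Z_\nu$. It therefore equals $\varphi h$ with $h$ coprime to $\varphi$. By the three rules,

$$y_{g+ld+i}\ \text{ has height }\nu+l+1\text{ and symbol }x^ih\qquad(0\le i<d).\tag{7}$$

Looking at the highest nonzero blocks shows that the $\bar y_j$ are independent.

Let $Y=(y_0\ \cdots\ y_m)$. Then $T(y_0\ \cdots\ y_{m-1})=YH$, where $H$ is an analytic Hessenberg matrix. Exactly $\delta$ of its subdiagonal entries are $\varepsilon$, and the others are 1. The operator $\bar T$ is nonsingular on $\mathcal S$ and acts as $B$ on $\mathcal C^\perp/\mathcal S\cong V/\mathcal M$. Hence $\bar H$ has rank $m$.

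The vector $a$ of signed maximal minors of $H$ thus satisfies $a^TH=0$, $\bar a\ne0$ and $a_0=\varepsilon^\delta$. If $\Lambda$ is the Gram matrix of $Y$, orthogonal projection gives

$$r_{k+1}=\varepsilon^{\nu+\delta}\,\frac{Y\Lambda^{-1}a}{a^T\Lambda^{-1}a}.$$

So $w_{k+1}$ has height $\nu+\delta$, and its limit spans $\mathcal Y\ominus\mathcal Y'$. This limit is orthogonal to $\mathcal C$ and to $\bar T\bar w$. By (G3) it does not lie in $\mathcal R$. □

### 2.3. Changing the inner product

Fix $\Gamma_0\in\Omega$. Call a pair $(v,\psi)$ *admissible* if $v\in\mathcal Y$, $\psi$ is a linear functional on $V$ that vanishes on $\mathcal C+\mathcal Y'$, and $\psi(\bar w)=\langle v,\bar w\rangle$. One such pair is $v_0=\bar w_{k+1}$, $\psi_0=\langle v_0,\cdot\rangle$. We can move this pair without disturbing the past.

**Lemma 2.8.** *For every admissible $(v,\psi)$ close to $(v_0,\psi_0)$ there is a $\Gamma_1\in\Omega$ for which $\langle v,\cdot\rangle=\psi$ and $\bar w_{k+1}$ is a nonzero multiple of $v$. The objects $\hat w$, $\hat T$, $\bar T$, $\mathcal Y$, $\mathcal Y'$, and $\bar w_j$, $\langle\bar w_j,\cdot\rangle$ for $j\le k$, are the same for $\Gamma_1$ as for $\Gamma_0$.*

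**Proof.** The functional $\eta=\psi-\langle v,\cdot\rangle$ is small and vanishes on $\mathcal R$. Since $v_0\notin\mathcal R$, there is a functional $\theta$, bounded uniformly in $v$, that vanishes on $\mathcal R$ and has $\theta(v)=1$. Put

$$\Delta=\eta\otimes\theta+\theta\otimes\eta-\eta(v)\,\theta\otimes\theta,\qquad \Gamma_1=\Gamma_0+\Delta.$$

Then $\Gamma_1(v,\cdot)=\psi$.

Let $Q_\varepsilon$ be the orthogonal projector onto $\{r_0,\dots,r_k\}^\perp$, computed for $\Gamma_0$. The inner product $\Gamma_0+\Delta(Q_\varepsilon\cdot,Q_\varepsilon\cdot)$ tends to $\Gamma_1$, and it has the same functionals $\langle r_j,\cdot\rangle$, $j\le k$, as $\Gamma_0$. Only these functionals enter the orthogonality conditions that define $r_1,\dots,r_k$ and $P_1,\dots,P_k$. So these residuals and projectors are unchanged, and so are the Krylov subspaces of the next cycle. Let $\varepsilon\to0$ and apply Lemma 2.7. □

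We now find pairs arbitrarily close to $(v_0,\psi_0)$ for which (G2) and (G3) hold for $k+1$. These conditions persist near the corresponding $\Gamma_1$, which completes the induction.

### 2.4. A slow cycle

Let $m<g$. Then $\mathcal M$ does not change, and $\dim\mathcal S$ decreases by one. We work in $\mathcal S\oplus\mathcal Z_\nu$, omit the hats, and let all functionals ignore the component in $\mathcal Z_\nu$. Put $\mu_1=\langle w,Tw\rangle\ne0$. Consider the pairs

$$v=w-c,\qquad c=q(T)w,\qquad \psi=\langle v,w\rangle\psi_1 .$$

Here $q(0)=0$ and $\deg q\le m$, while $\psi_1$ vanishes on $\mathcal C+\mathcal Y'$ and $\psi_1(w)=1$. These pairs include $(v_0,\psi_0)$. In the new inner product, $\langle c,\cdot\rangle$ is the functional $\gamma=\langle w,\cdot\rangle-\psi$. The next residual is $v$, and the next operator is

$$T'u=Tu-c\,\gamma(Tu)/\gamma(c),\qquad u\in\ker\gamma .$$

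Each required property follows from the nonvanishing of a rational function on the affine space of all $(q,\psi_1)$. It suffices to show that none of these functions vanishes identically.

*Condition* (G2). Take $q=x$, so that $\gamma(c)=\gamma(w)=\mu_1$. The sum of $\operatorname{span}\{c\}$ and the Krylov space of $(T',v)$ contains $w$. It is $T$-invariant, because $Tc=c-Tv$. Hence it is the whole space, and $v$ is cyclic. If $T'u=0$, then $u$ is a multiple of $w$, and $\gamma(u)=0$ forces $u=0$.

*First part of* (G3). If $q_m$ is the coefficient of $x^m$ in $q$, then

$$\psi(T'v)=-\langle v,w\rangle\,q_m\,\psi_1(T^{m+1}w).$$

The vectors $\bar T\bar w,\dots,\bar T^{m+1}\bar w$ are independent elements of $\mathcal S$. So $\psi_1$ can be chosen nonzero on the last one.

*Second part of* (G3). Here we work in $\mathcal S$. An eigenvector for $z\in\Sigma$ would be a vector $u$ with $\langle w,u\rangle=\psi(u)=0$ and $(T-z)u\in\operatorname{span}\{w,c\}$. Since $\mathcal S\cong\mathbb R[x]/(\chi)$, the last condition makes $u$ a combination of $u_1=\chi[T,z]w$ and $u_2=q[T,z]w$. So it suffices to have $\langle v,w\rangle\neq0$ and

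$$\langle w,u_1\rangle\psi_1(u_2)-\langle w,u_2\rangle\psi_1(u_1)\ne0 .$$

This expression is linear in $q$, so we may test it with complex $q$. By (G3) for $k$ we have $\langle w,u_1\rangle\ne0$. If $\psi_1(u_1)=0$, then $q=x$ gives the value $\langle w,u_1\rangle$. Otherwise $q=x(x-z)$ gives $u_2=Tw$ and the value $-\mu_1\psi_1(u_1)$.

### 2.5. A fast cycle

Let $m=g+(\delta-1)d+\rho$ with $\delta\geq1$ and $0\le\rho<d$. Put $\nu'=\nu+\delta$, $y=\bar y_{m-\rho}$ and

$$\mathcal U=\mathcal C+\operatorname{span}\{\bar y_j:j<m-\rho\}.$$

This space is $B$-invariant, contains $\mathcal M$, and lies in the blocks $<\nu'$. By (7), $f(B)y\in\mathcal U$ only if $\varphi$ divides $f$. Moreover,

$$\mathcal C+\mathcal Y'=\mathcal U+\operatorname{span}\{By,\dots,B^\rho y\}.$$

Since $\bar w\in\mathcal U$, the vector $v\in\mathcal Y\cap\bar w^\perp$ and the functional $\psi$ can be chosen independently. We have $v\equiv\pi(B)y$ modulo $\mathcal U$, where $\pi$ is an arbitrary polynomial of degree $\le\rho$. Generically $\pi$ is coprime to $\varphi$.

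We claim that $\psi(f(B)v)\neq0$ for a generic pair, for each complex polynomial $f\neq0$ of degree $<d$. It suffices to find $\pi$ with $f\pi\notin\operatorname{span}\{x,\dots,x^\rho\}$ modulo $\varphi$. If $\pi=1$ fails, then $f$ lies in this span and has some degree $j\geq1$. In that case $\pi=x^{\rho+1-j}$ works, because $x,\dots,x^{\rho+1}$ are independent modulo $\varphi$. So we may assume

$$\psi(Bv)\ne0,\qquad\psi(\varphi[B,z]v)\ne0\quad(z\in\Sigma).\tag{8}$$

The new $\mathcal M$ is $\mathcal M\oplus\mathcal K^d(B,v)$, and the new $\mathcal C$ is $\mathcal R$. The new space $\mathcal S'$ therefore has dimension $g+d-1$.

*Condition* (G3). The first part is in (8). An eigenvector $u$ for $z\in\Sigma$ satisfies $(B-z)u\in\mathcal R+\operatorname{span}\{v\}$. Modulo $\mathcal M$ it is thus a multiple of $\varphi[B,z]v$. Since $\psi$ vanishes on $u$ and on $\mathcal M$, (8) gives $u\in\mathcal M$. This contradicts (G3) for $k$.

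*Condition* (G2). The new operator $\hat T'$ leaves $\mathcal G$ invariant and acts there as the compression of $B$. This compression has no eigenvalue in $\Sigma$. It has a cyclic vector, being the trailing block of the unreduced Arnoldi matrix of $(\bar T,\bar w)$.

The symbol identifies $(\mathcal S'\oplus\mathcal Z_{\nu'})/\mathcal G$ with $\mathbb R[x]/(\varphi^{L-\nu'})$, where $\hat T'$ acts as $x$. So $\hat T'$ is nonsingular, and $\mathcal G$ has an invariant complement with disjoint spectrum. This complement contains $\mathcal Z_{\nu'}$.

The symbol of $w_{k+1}$ is a unit, since modulo $\varphi$ it is a nonzero multiple of $\pi h$. Hence $\hat w_{k+1}$ is cyclic if the component of $v$ in $\mathcal G$ is cyclic in $\mathcal G$. We achieve this by adding a small generic vector of $\mathcal G$ to $v$. That preserves admissibility and (8), and it changes neither $\mathcal S'$ nor $\hat T'$.

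This completes the proof of Theorem 2.2. □

## 3. Symmetric positive definite matrices

A symmetric matrix never satisfies $(\mathrm N_L)$. The eigenvalues created by the projection are now almost absent from the next residual. However, they surface a few cycles later, once the other components have been reduced. We keep track of this delay by assigning a *level* to each of them.

**Definition 3.1.** Fix $m\ge2$. A state consists of integers $g,n_1,n_2,\dots$, initially $g=2$ and $n_u=0$. Put

$$N_0=0,\qquad N_u=g+\sum_{1\le v<u}(n_v+2)\quad(u\ge1).$$

The gain $\delta$ of the next cycle is the largest integer with $N_\delta\le m$. If $\delta=0$, then $g$ is replaced by $g-1$ and the $n_u$ are unchanged. If $\delta\ge1$, put $n_0=g-1$ and pass to

$$g'=n_\delta+2,\qquad n'_v=\sum_{u\ge0,\ |u-\delta|=v}n_u\quad(v\ge1).\tag{9}$$

Let $\nu_k$ be the sum of the first $k$ gains.

**Theorem 3.2.** *Let $A_0$ be symmetric positive definite with exactly two distinct eigenvalues $\lambda_1,\lambda_2$. Let $E$ be symmetric, and suppose that its compression $E_i$ to each eigenspace of $A_0$ has at least $Km+1$ distinct eigenvalues. Then for almost every $b$, GCRO($m$) applied to $A_0+\varepsilon E$ has the orders $\nu_1,\dots,\nu_K$ of Definition 3.1. There is a $k_0$, depending only on $m$, such that*

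$$\nu_{k+2}=\nu_k+1\qquad(k\ge k_0).\tag{10}$$

The proof occupies the rest of this section.

### 3.1. A cycle in terms of spectral measures

Let $\mu$ be the spectral measure of $(T,r)=(T_k,r_k)$. It puts the squared eigencomponents of $r$ at the eigenvalues of $T$. With $p$ from (1), put $q=1-p$, $c=q(T)r$ and

$$H=\int\frac{p^2\,d\mu}{x-z},\quad W=\int\frac{pq\,d\mu}{x-z},\quad Y=\int\frac{q^2\,d\mu}{x-z},\quad F=\int\frac{xp^2\,d\mu}{x-z}.$$

The next operator is the compression of $T$ to $c^\perp$. By the Schur complement formula, the next measure $\mu'$ has the Stieltjes transform

$$G(z)=\int\frac{d\mu'}{x-z}=H-\frac{W^2}{Y}.\tag{11}$$

Its atoms are zeros of $Y$, or atoms of $\mu$ at which $q$ vanishes; cf. [9].

We need three further identities. First, the orthogonality conditions for $p$ give

$$\int \frac{xfp\,d\mu}{x-z}=f(z)\int \frac{xp\,d\mu}{x-z}\qquad(\deg f\le m).$$

Taking $f=q/x$ and $f=p$, we obtain

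$$W(z)=\frac{q(z)F(z)}{z\,p(z)}.\tag{12}$$

Second, (11) is unchanged if a multiple of $c$ is subtracted from $p(T)r$. Since $p(T)r-(p(z)/q(z))c=-(T-z)q[T,z]r/q(z)$,

$$G=\frac{\text{polynomial}}{q^2}-\frac{\beta^2}{q^2Y},\qquad \beta(z)=pY-qW=\int q(x)\,q[x,z]\,d\mu.\tag{13}$$

Third, split off an atom $x_j$ of weight $\mu_j$, and let a tilde mark the contribution of the rest of $\mu$. With $y=\mu_j/(x_j-z)$, expansion of (11) gives

$$G=\tilde H-\frac{\tilde W^2}{\tilde Y}+\Big(p(x_j)-q(x_j)\frac{\tilde W}{\tilde Y}\Big)^2\frac{y}{1+q(x_j)^2y/\tilde Y}.\tag{14}$$

### 3.2. The limit of a cycle

From now on $\mu$ is divided by $\varepsilon^{2\nu_k}$. We write $[\xi]$ for the unit mass at $\xi$.

**Definition 3.3.** A family of measures $\mu$ is *graded* if it consists of the following parts.

- Finitely many *isolated atoms*. Each has position $\xi+o(1)$ and weight $\varepsilon^{2u}(\omega+o(1))$, where $\omega>0$ and the integer $u\ge0$ is its *level*. The $\xi$ are positive, distinct, and different from $\lambda_1,\lambda_2$.
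- Two *clusters* of a common level $a\in\{0,1\}$. Cluster $i$ lies within $O(\varepsilon)$ of $\lambda_i$. After the substitution $x=\lambda_i+\varepsilon t$ and division by $\varepsilon^{2a}$, it converges weakly to a measure $\tau_i\neq0$.

Let $\mu_0$ be the weak limit of $\mu$, let $g$ be its number of atoms, and let $n_u$ count the isolated atoms of level $u\ge1$.

Thus $N_u$ counts everything below level $u$, if each cluster is counted once at every level $\ge a$. Let $\delta$ be as in Definition 3.1, and put $\rho=m-N_\delta$ and $\ell=\max(\delta-a,0)$. Assume that each $\tau_i$ has more than $\ell$ points of support, and let $O_i$ be its monic orthogonal polynomial of degree $\ell$. With $\varphi=(x-\lambda_1)(x-\lambda_2)$, define

$$\Pi(x)=\Big(\frac{\varphi(x)}{\varphi(0)}\Big)^{\ell}\prod_{u<\delta}\Big(1-\frac x\xi\Big),\qquad \kappa_i=\frac{\Pi^{(\ell)}(\lambda_i)}{\ell!},$$

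$$\mu_*=\sum_{u=\delta}\Pi(\xi)^2\omega\,[\xi]+\sum_{i=1}^2\kappa_i^2\Big(\int O_i^2\,d\tau_i\Big)[\lambda_i].$$

The product and the first sum run over isolated atoms. The second sum is omitted if $\delta<a$. The measure $\mu_*$ has $N_{\delta+1}-N_\delta>\rho$ atoms. Let $\pi$ minimize $\int\pi^2d\mu_*$ subject to $\pi(0)=1$ and $\deg\pi\le\rho$.

**Lemma 3.4.** *We have $p\to\bar p=\Pi\pi$ and $\varepsilon^{-2\delta}p^2\mu\to\pi^2\mu_*$. If $\delta\ge a$, then also $\varepsilon^{-\ell}p(\lambda_i+\varepsilon t)\to\kappa_i\pi(\lambda_i)O_i(t)$.*

**Proof.** Take as nodes the isolated atoms of level $<\delta$ and the points $\lambda_i+\varepsilon t$ with $O_i(t)=0$. There are $N_\delta$ of them. Let $\Pi_\varepsilon$ have exactly these zeros, with $\Pi_\varepsilon(0)=1$. Every competitor in (1) is uniquely of the form $\Pi_\varepsilon f+xR$, with $f(0)=1$, $\deg f\le\rho$ and $\deg R<N_\delta$.

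Parametrize $R$ by the values of $xR$ at the nodes. Write these as $\varepsilon^{\delta-u}\eta$ at an isolated node and as $\varepsilon^\ell\eta$ at a cluster node. For fixed $\eta$'s, divided differences show that $R\to0$. They also show that $\varepsilon^{-\ell}(xR)(\lambda_i+\varepsilon t)$ tends to the polynomial $R_i(t)$ of degree $<\ell$ that interpolates the $\eta$'s of cluster $i$.

Since $R_i$ is orthogonal to $O_i$, the objective function divided by $\varepsilon^{2\delta}$ converges to

$$\int f^2d\mu_*+\sum_{u<\delta}\omega\eta^2+\sum_i\int R_i^2\,d\tau_i .$$

This is a strictly convex quadratic in $(f,\eta)$. So the minimizers converge to $f=\pi$, $\eta=0$, and the assertions follow. □

Put $\bar q=1-\bar p$. By Lemma 3.4 and (12), away from finitely many points,

$$Y\to Y_0=\int\frac{\bar q^2d\mu_0}{x-z},\qquad \varepsilon^{-2\delta}F\to F_*=\int\frac{x\pi^2d\mu_*}{x-z},\qquad \varepsilon^{-2\delta}W\to W_*=\frac{\bar qF_*}{z\bar p}.$$

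Let $\bar\beta=\lim\beta$ and $\theta=\bar\beta/Y_0$. If $\delta\ge1$, then $\bar q=1$ on the support of $\mu_0$, and $\theta=\bar p$.

**Lemma 3.5.** *Let $\delta\le1$ if $a=1$, and assume:*

(a) *$\bar q\ne0$ on the support of $\mu_0$;*

(b) *$Y_0\ne0$ at the limit positions of all atoms and clusters of positive level;*

(c) *if $\delta\ge1$, then $\pi\neq0$ at those positions, at $\lambda_1,\lambda_2$, and at the zeros of $Y_0$.*

*Then $\varepsilon^{-2\delta}\mu'$ consists of the following parts. The stated levels are exact whenever the coefficients are nonzero.*

(1) *An isolated atom of level $u\ge1$ moves by $\varepsilon^{2u}(\omega\bar q(\xi)^2/Y_0(\xi)+o(1))$ and goes to level $|u-\delta|$, with coefficient*

$$\omega'=\omega\,\theta(\xi)^2\quad(u\ge\delta),\qquad \omega'=\frac1\omega\Big(\frac{F_*(\xi)}{\xi\,\bar p'(\xi)}\Big)^2\quad(u<\delta).\tag{15}$$

(2) *The isolated atoms of level 0 disappear. Each of the $g-1$ zeros $\zeta$ of $Y_0$ gives an atom of level $\delta$, with coefficient*

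$$\omega'=W_*(\zeta)^2/Y_0'(\zeta).\tag{16}$$

(3) *Let $M_j$ be the moments of $\tau_i$. The new cluster $i$ has the following level and limit moments, where the dots stand for rational functions of lower moments.*

| Case | Level | Moment of order $j$ |
|---|---|---|
| $a=1$ | $1-\delta$ | $\theta(\lambda_i)^2M_j$ |
| $a=0,\ \delta\ge1$ | $0$ | $\kappa_i^2\pi(\lambda_i)^2(M_{j+2\delta}+\cdots)$ |
| $a=0,\ \delta=0$ | $1$ | $\bar\beta(\lambda_i)^2\bar q(\lambda_i)^{-4}M_0^{-2}(M_{j+2}+\cdots)$ |

**Proof.** (1) By (14) and (b), $G$ has at most one pole near $\xi$, at the stated position. Its weight is $\mu_j(p(x_j)-q(x_j)\tilde W/\tilde Y)^2(1+o(1))$. This gives (15) for $u\ge\delta$.

For $u<\delta$, use the convergence of $\varepsilon^{-2\delta}W$ on a small circle around $\xi$. Cauchy's formula gives $\tilde W=O(\varepsilon^{2\delta})$ near $\xi$, and the residue gives $\varepsilon^{-2\delta}p(x_j)\mu_j\to-F_*(\xi)/(\xi\bar p'(\xi))$. Since $u\ge1$, the term with $\tilde W$ is negligible.

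(2) By (a), $Y$ has no zero near an isolated atom of level 0. The zeros of $Y_0$ are simple, and by (11) the weight at the nearby zero of $Y$ is $W^2/Y'$.

(3) For a large fixed $C$, the function $Y$ has no zeros in $C\varepsilon\le|z-\lambda_i|\le1/C$. If $a=0$, this is because the cluster dominates $Y$ there. If $a=1$, it follows from (b). So we can read off the moments by contour integration on $|s|=C$, where $z=\lambda_i+\varepsilon s$. Put

$$Y_\tau(s)=\int \frac{d\tau_i}{t-s},\qquad H_\tau(s)=\int \frac{O_i^2\,d\tau_i}{t-s}.$$

If $a=1$, then $p$ and $q$ vary by $O(\varepsilon)$ on the cluster. Hence (14) holds on the contour up to $O(\varepsilon^2)$, with $x_j=\lambda_i$ and $y=\varepsilon(Y_\tau+o(1))$. This gives the first row.

If $a=0$ and $\delta\ge1$, then Lemma 3.4, (11) and (12) give

$$\varepsilon^{1-2\delta}G\to\kappa_i^2\pi(\lambda_i)^2H_\tau\Big(1-\frac{H_\tau}{O_i^2Y_\tau}\Big).$$

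The bracket is $1+O(s^{-2\delta})$, which gives the second row.

If $a=\delta=0$, the first term of (13) is analytic near $\lambda_i$. The second, divided by $\varepsilon$, tends to $-\bar\beta(\lambda_i)^2/(\bar q(\lambda_i)^4Y_\tau)$. Its expansion at infinity gives the third row. □

Both lemmas also hold, with the same proofs, for measures without clusters. Then $N_u$ counts only isolated atoms, and $\ell=0$.

### 3.3. Absence of cancellation

Lemma 3.5 reproduces Definition 3.1, provided that its hypotheses hold and no coefficient vanishes. The case $a=1$ arises only after a slow cycle. Then $g\ge m$, so indeed $\delta\le1$.

The *data* after $k$ cycles are all the numbers $\xi,\omega$ and the first $(K-k)m+1$ moments of each $\tau_i$. We prove by induction that the data are algebraically independent over $\mathbb Q(\lambda_1,\lambda_2)$. In particular, they and the relevant Hankel determinants are nonzero. By the table, a cycle uses up at most $m$ moments of each cluster.

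For $k=0$ we use Rellich's theorem [13, Chapter II]: a symmetric pencil $A_0+\varepsilon E$ has eigenvalues and orthonormal eigenvectors that are analytic in $\varepsilon$. It shows that $\mu$ is graded with $a=0$ and no isolated atoms. Here $\tau_i$ is the spectral measure of $E_i$ and the corresponding component of $b$. By Vandermonde's determinant, the first $Km+1$ moments of $\tau_1$ and $\tau_2$ fill an open set as $b$ varies. They are polynomials in $b$, so they are algebraically independent for almost every $b$.

We shall use the following *test*. Rescale some variables by powers of a parameter $\eta$. If functions $f_j$ then behave like $\eta^{e_j}(h_j+o(1))$ with algebraically independent $h_j$, the $f_j$ are algebraically independent too. Indeed, the lowest-order part of a relation among the $f_j$ would be a relation among the $h_j$. Our $f_j$ will be the positions and weights of a measure whose Stieltjes transform is rational in the variables. If the test succeeds, they therefore take independent values at every point with independent coordinates.

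Let $x_0,\dots,x_{g-1}$ be the atoms of $\mu_0$, with weights $\omega_0,\dots,\omega_{g-1}$. If $a=0$, let $x_0,x_1$ be $\lambda_1,\lambda_2$. In all cases we keep $x_0,x_1$ fixed, which leaves $2g-2$ variables.

*Slow cycles.* Here the measure (16) is the result of one cycle applied to $\mu_0$. Replace $\omega_j$ by $\eta^{2j}\omega_j$, and apply Lemmas 3.4 and 3.5 with $\eta$ in place of $\varepsilon$. There are no clusters, the gain is $m$, and the inner polynomial tends to $\prod_{j<m}(1-x/x_j)$.

We obtain one atom $\zeta_j\to x_j$ for each $j\ge1$. Up to nonzero factors that depend only on the positions, the leading coefficients are

- $\omega_1/\omega_0$ for the displacement $\zeta_1-x_1$,
- $\omega_m^2/\omega_j$ for the weights with $1\le j<m$,
- $\omega_j$ for the weights with $j\ge m$.

Together with $x_2,\dots,x_{g-1}$ they are independent. By the test, so are the $2g-2$ new data of level 0.

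The same limit shows that $\bar q(x_j)$ and $\bar\beta(x_0)$ do not vanish identically. By symmetry, neither does $\bar\beta(x_1)$. The functions $Y_0$ and $\bar\beta$ are positive at $z=0$. So they do not vanish at the positions $\xi$ of positive level, which are transcendental over the data of $\mu_0$. If $a=1$, they do not vanish identically at $\lambda_i$ either, as we see by multiplying all $x_j$ by a large factor.

Thus Lemma 3.5 applies. The remaining weights and moments are transformed triangularly with nonzero factors, so all new data are independent.

*Fast cycles.* In the list of data we may replace the weights of level $\delta$ and the two moments $M_{2\ell}$ by the weights of $\mu_*$. Let $\mathbb F$ be the field generated over $\mathbb Q(\lambda_1,\lambda_2)$ by these weights and all positions of positive level.

The polynomial $\pi$ does not vanish at any atom of $\mu_*$, as we see by concentrating the weights on $\rho$ other atoms. By transcendence, neither $\pi$ nor $F_*$ vanishes at the other isolated positions.

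The new data of level 0 are those of $\sigma=\pi^2\mu_*$. The map $\mu_*\mapsto\pi^2\mu_*$ is the one that governs restarted iterations [7]. The coefficients of $\pi$ solve

$$\int x^j\pi^{-1}d\sigma=0,\qquad 1\le j\le\rho,$$

and the Jacobian $(-\int x^{i+j}\pi^{-2}d\sigma)$ is negative definite. So $\pi$ and $\mu_*$ are algebraic over the data of $\sigma$. Hence the weights of $\sigma$ and the old positions of positive level form a transcendence basis of $\mathbb F$.

Next consider the atoms (16). The data of $\mu_0$ are independent over $\mathbb F$. The functions $F_*$ and $\bar p/\prod_j(1-z/x_j)$ have coefficients in $\mathbb F$, and we hold them fixed. Replace $\omega_j$ by $\eta\omega_j$ for $j\ge1$. The zeros of $Y_0$ then satisfy

$$\zeta_j-x_j\sim\frac{\eta\omega_j(x_0-x_j)}{\omega_0},\qquad Y_0'(\zeta_j)\sim\frac{\eta\omega_j}{(\zeta_j-x_j)^2}.$$

The function $W_*$ has a pole of order $\ell+1$ at $x_1$ and simple poles at $x_2,\dots,x_{g-1}$. Up to nonzero factors independent of the $\omega_j$, (16) gives

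$$\omega_1'\sim\frac{(\zeta_1-x_1)^{-2\ell}}{\eta\omega_1},\qquad\omega_j'\sim\frac1{\eta\omega_j}\quad(j\ge2).$$

By the test, the $\zeta_j$ are independent over $\mathbb F$. This supplies (b) and the rest of (c). The test also shows that the $\zeta_j$ and $\omega_j'$ together are independent over $\mathbb F$.

Each remaining new weight is $\omega$ or $1/\omega$ times a nonzero function of quantities already treated. The higher moments are transformed triangularly. This completes the induction, and GCRO has the orders of Definition 3.1.

### 3.4. The end of the transient

It remains to prove (10). After a cycle with gain $\delta\ge1$, (9) gives

$$N'_{\delta+1}\ge N_{\delta+1}+1>m+1.$$

So the next gain is at most $\delta$. If the next cycle is fast, then $N_{\delta+1}=N_\delta+g'\le2m$. Hence the same positive gain occurs at most $m+1$ times in succession, and a slow cycle must eventually occur.

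A run of slow cycles ends with $g=m$. The next cycle has gain 1 and leaves $n_1\ge m-1$. The following fast cycle therefore also has gain 1, and it leaves $g\ge m+1$, so that a slow cycle occurs again. Thus all later gains are 0 or 1.

The levels $u\ge2$ then empty and are not refilled. After that, a fast cycle maps $(g,n_1)$ to $(n_1+2,g-1)$. If $g^{(j)}$ is the value of $g$ at the start of the $j$th fast cycle, then

$$g^{(j+2)}=\min(g^{(j)}+1,m).$$

Eventually every fast cycle starts from $(m,m-1)$ and is followed by exactly one slow cycle. This proves Theorem 3.2. □

## 4. Comparison of the methods

The table lists the orders for $d=2$ and $m=4$, under the hypotheses of Theorems 2.2 and 3.2. The entries come from (3), (5) and (9). The first row is a guaranteed order, and the other two are exact.

| Cycle $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
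| GMRES(4), GMRESR(4) | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 | 22 | 24 |
| GCRO(4), symmetric | 2 | 4 | 5 | 6 | 6 | 7 | 8 | 8 | 9 | 10 | 10 | 11 |
| GCRO(4), nonnormal | 2 | 3 | 4 | 4 | 5 | 5 | 6 | 6 | 7 | 7 | 8 | 8 |

Adapting the cycle length to the inner progress does not remove the loss. In the setting of Theorem 2.2, suppose that each inner iteration runs until it has gained one power of $\varepsilon$. By (5), the $j$th takes $j(d-1)+1$ steps. The order $\nu$ then costs

$$\nu+(d-1)\nu(\nu+1)/2$$

inner steps, whereas GMRESR($d$) needs at most $d\nu$.

We have seen that a cycle may be worth no more than one step of full GMRES. If the symmetric part of $A$ is positive definite, it is never worth less, up to constants.

**Theorem 4.1.** *Let $v^TAv\ge\alpha\|A\|\,\|v\|^2$ for all $v$, with $\alpha>0$. Let $r_k^G$ be the residual after $k$ steps of full GMRES. Then for every $b$, the residual after $k$ cycles of GCRO($m$) satisfies*

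$$\|r_k\|\le C(\alpha,m,k)\,\|r_k^G\|.$$

**Proof.** Assume $\|A\|=\|b\|=1$ and $r_k\ne0$. All bounds below depend only on $\alpha,m,k$. Each $T_j$ has norm at most 1 and satisfies $v^TT_jv\ge\alpha\|v\|^2$. Hence $\|r_j-r_{j+1}\|\ge\alpha\|r_j\|$.

Suppose that the inner polynomial is $(1-x/\vartheta)f(x)$, and put $v=f(T_j)r_j$. Orthogonality of $r_{j+1}$ to $T_jv$ gives $|\vartheta|\ge\|T_jv\|/\|v\|\ge\alpha$. So the inner polynomials have bounded coefficients. For $\|v\|\le\|r_j\|$ we also have

$$T_jv=Av-\sum_{i\le j}\gamma_i(r_{i-1}-r_i),\qquad|\gamma_i|\le1/\alpha .$$

By induction, $r_j=R_j(A)b$ for polynomials $R_j$ of bounded degree and with bounded coefficients.

The $k+1$ vectors $r_0-r_1,\dots,r_{k-1}-r_k,r_k$ are orthogonal and have norms at least $\alpha\|r_k\|$. In particular, $k$ Arnoldi steps for $(A,b)$ produce an unreduced $(k+1)\times k$ Hessenberg matrix $H$, with $\|H\|\le1$. The characteristic polynomial $\chi$ of its leading square block has its zeros in the unit disc, and

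$$\|\chi(A)b\|=\prod_j h_{j+1,j}=\|r_k^G\|\det(H^TH)^{1/2}\le\|r_k^G\|.$$

Dividing the $R_j$ by $\chi$, we see that each of the $k+1$ vectors lies within $C'\|r_k^G\|$ of $\mathcal K^k(A,b)$. Their span contains a unit vector orthogonal to this $k$-dimensional space. Expanding that unit vector in the orthogonal basis gives

$$1\le(k+1)\left(\frac{C'\|r_k^G\|}{\alpha\|r_k\|}\right)^2.\qquad\square$$

If $A_0$ in (2) has a positive definite symmetric part, it follows that $\|r_k\|=O(\varepsilon^{\lfloor k/d\rfloor})$ for all $E$ and $b$. In this class, the generic rates of Theorems 2.2 and 3.2 are therefore also the worst possible.

## 5. Conclusions

We have determined the exact orders of the GCRO residuals in the limit of tight clusters, for generic data. The results cover sufficiently nonnormal matrices with any $d\ge2$, and symmetric positive definite matrices with two sufficiently populated clusters. In these settings every fast cycle leaves $d-1$ additional eigenvalues outside the clusters, and a slow cycle reduces the effective dimension of the inner problem by only one. The balance is one power of $\varepsilon$ per $d$ cycles. For $m\ge d$ and high orders, GCRO($m$) thus needs asymptotically at least $d\lfloor m/d\rfloor$ times as many cycles as GMRESR($m$) or restarted GMRES($m$).

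The loss is caused by the stored vectors. Discarding them after every cycle restores (3). So does any method that keeps the unprojected space $\mathcal K^m(A,r_k)$ in its search space, as LGMRES [1] does.

These results do not conflict with the experiments in [3], where many iterations are needed for each digit. For $m$ much larger than $d$, the transient may also cover all the accuracy available in floating point arithmetic. For $m=d$ in Theorem 2.2, however, the loss starts in the second cycle, and the order $\varepsilon^3$ takes $2d+1$ cycles instead of three.

Our constants depend on the number of cycles, so we do not obtain a convergence factor for fixed $\varepsilon$. That question remains open, as does the symmetric case with three or more clusters.
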